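\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0.5pt,topsep=2pt}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem*{openprob}{Open Problem}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\CVF}{\Gamma_0(\HH)}
\newcommand{\PP}{\mathcal P}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
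\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}
\title{\sffamily On Injective Subdifferentials and\\ Almost Strictly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Luo and Wang showed that a proper, lsc, convex function on a Hilbert space is almost strictly convex exactly when its subdifferential is strictly monotone. We move convexity from the hypothesis to the conclusion and replace monotonicity by injectivity. A weakly lsc function whose conjugate has a domain with nonempty interior is almost strictly convex as soon as its proximal subdifferential is injective. With no condition on the conjugate, strict monotonicity can still be relaxed to a strict Cauchy--Schwarz inequality. For a class containing all sums of a proper lsc convex function and a locally Lipschitz function, local information suffices: local injectivity of the Clarke subdifferential, continuity of its local inverses, and a local affine support at one point. In $\RR^n$ the continuity is automatic. This extends a theorem of Ball on $C^1$ functions to nonsmooth extended-valued functions and to infinite dimensions, where a quartic polynomial shows that the continuity cannot be omitted.
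\end{abstract}

\section{Introduction}
In all that follows, $\HH$ denotes a real Hilbert space, and the \emph{tilts} of $f:\HH\to\RX$ are the functions $f_v:=f-\scal{v}{\cdot}$, $v\in\HH$. Among proper, lsc, convex functions, the almost strictly convex ones are those whose tilts have at most one minimizer. Bauschke, Luo and Wang \cite[Theorem~5.3]{BLW} characterized them by strict monotonicity of the subdifferential, thereby carrying \cite[Theorem~12.17]{RW} over to Hilbert spaces. We have two aims. The first is to show that injectivity can take the place of both convexity and monotonicity in this characterization. The second is to show that injectivity need only be checked locally.

Suppose that $f:\HH\to\RX$ is proper and lsc, but not necessarily convex, and write $\partial f$ for its Clarke subdifferential. Each of these properties implies the next:
\begin{enumerate}[label=\textup{(\alph*)}]
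\item\label{a} $f$ is convex and almost strictly convex.
\item\label{b} $\partial f$ is strictly monotone.
\item\label{c} $\scal{x_0-x_1}{v_0-v_1}>-\|x_0-x_1\|\,\|v_0-v_1\|$ whenever $v_i\in\partial f(x_i)$ and $x_0\ne x_1$.
\item\label{d} $\partial f$ is injective, i.e., distinct points have no common subgradient.
\item\label{e} $\partial f$ is locally injective around each point of its graph.
\end{enumerate}

We prove that \ref{a}$\Leftrightarrow$\ref{b}$\Leftrightarrow$\ref{c} for every weakly lsc $f$, and that \ref{a}$\Leftrightarrow$\ref{d} if moreover $\inte\dom f^*\ne\varnothing$ (Theorem~\ref{t:global}). Our principal result, Theorem~\ref{t:local}, concerns \ref{e}. It applies to locally paraconvex functions, which include every sum of a proper lsc convex function and a locally Lipschitz function. If \ref{e} holds with continuous local inverses, and one tilt has one local minimizer, then \ref{a} holds. No weak lower semicontinuity, growth, compactness or surjectivity is assumed. Depending on the topology used, the theorem characterizes the almost strictly convex functions with $\inte\dom f^*\neq\varnothing$, or those among them for which $f^*$ is Fr\'echet differentiable on that interior. In $\RR^n$ the continuity requirement disappears (Theorem~\ref{t:finite}).

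Three lines of earlier work are close to ours. First, monotonicity of $\partial f$ forces convexity \cite{CJT}, so \ref{a}$\Leftrightarrow$\ref{b} already follows from \cite{BLW,CJT}. Second, convexity is known to follow from existence and uniqueness of minimizers of tilts. Volle and Hiriart-Urruty \cite{VH} proved this for weakly lsc $f$, assuming that $\dom\partial f^*$ is nonempty and open and that each of its points gives a tilt with exactly one minimizer; see also \cite{RS,VHZ}, and \cite{CWP} for proximal mappings on $\RR^n$. Their theorem yields \ref{d}$\Rightarrow$\ref{a} when $\dom f^*=\HH$. In Theorem~\ref{t:global}, existence and openness are conclusions. Third, and closest, Ball \cite{Ball} proved that a $C^1$ function on an open convex subset of $\RR^n$ is strictly convex if and only if its gradient is locally injective and it has a locally supporting hyperplane somewhere. Guerra and Tione \cite{GT} recently gave a proof by critical groups. Griewank, Jongen and Kwong \cite{GJK} treated Lipschitz functions, under injectivity on the whole interior of a bounded level set. We need only local injectivity, and we allow the value $+\infty$ and infinite dimensions.

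Section~\ref{s:global} treats global injectivity. Section~\ref{s:para} provides a deformation lemma for locally paraconvex functions, which is used in Section~\ref{s:local} to prove the local characterization. Section~\ref{s:finite} gives two settings in which local injectivity alone is enough, and Section~\ref{s:open} contains an application to tilt stability and an open problem. We first collect the background material.

\subsection{Subdifferentials and convex functions}
Let $f$ be proper and lsc and let $x\in\dom f$. The proximal subdifferential $\partial_Pf(x)$ consists of all $v$ such that $x$ is a local minimizer of $f_v+\rho\|\cdot-x\|^2$ for some $\rho\ge0$. The Clarke subdifferential is $\partial f(x):=\{v\mid \scal{v}{\cdot}\le f^\uparrow(x;\cdot)\}$, where
\begin{equation}\label{e:clarke}
f^\uparrow(x;d):=\sup_{\kappa>0}\ \limsup_{\substack{(y,\xi)\to(x,f(x))\\ \xi\ge f(y),\ t\downarrow0}}\ \inf_{\|y'-y-td\|\le\kappa t}\frac{f(y')-\xi}{t}.
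\end{equation}
Both are empty outside $\dom f$.

\begin{fact}[{\cite[Section 2.9]{Clarke}, \cite{CLSW}}]\label{f:clarke}
Let $f$ be proper and lsc, and let $x\in\dom f$.
\begin{enumerate}
\item\label{f:lim} $\partial_Pf\subseteq\partial f$, and both equal the usual subdifferential if $f$ is convex. If $v_n\in\partial_Pf(x_n)$ and $(x_n,f(x_n),v_n)\to(x,f(x),v)$, then $v\in\partial f(x)$.
\item\label{f:sum} If $\phi$ is Lipschitz near $x$, then $\partial(f+\phi)(x)\subseteq\partial f(x)+\partial\phi(x)$, with equality if $\phi$ is $C^1$. If $\phi$ is $C^2$ near $x$, then $\partial_P(f+\phi)(x)=\partial_Pf(x)+\nabla\phi(x)$.
\item\label{f:supp} If $\partial f(x)\neq\varnothing$, then $f^\uparrow(x;\cdot)$ is its support function. Otherwise $f^\uparrow(x;0)=-\infty$.
\end{enumerate}
\end{fact}
By \ref{f:supp}, for every $\sigma>0$,
\begin{equation}\label{e:descent}
\big[(\forall w\in\partial f(x))\ \|w\|\ge\sigma\big]\quad\Rightarrow\quad(\exists d\in\HH)\ \ \|d\|\le3/\sigma,\ \ f^\uparrow(x;d)<-2.
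\end{equation}
Indeed, take $d=-3w_0/\|w_0\|^2$ for the subgradient $w_0$ of least norm, or $d=0$ if $\partial f(x)=\varnothing$.

\begin{fact}[Ekeland; see \cite{AE}]\label{f:ekeland}
Let $F$ be lsc and bounded below on a complete metric space $(X,\varrho)$, let $F(x)<+\infty$ and $\sigma>0$. Then some $y$ satisfies $F(y)+\sigma\varrho(x,y)\le F(x)$ and minimizes $F+\sigma\varrho(\cdot,y)$.
\end{fact}

We write $\CVF$ for the class of proper, lsc, convex functions.

\begin{fact}[\cite{BC}]\label{f:prox}
Let $h\in\CVF$ and $\lambda>0$. The mapping $P:=\Prox_{\lambda h}=(\Id+\lambda\partial h)^{-1}$ is everywhere defined and nonexpansive, so $(x,v)\mapsto x+\lambda v$ is a homeomorphism of $\gra\partial h$ onto $\HH$. The Moreau envelope $e_\lambda h(z)=h(Pz)+\|z-Pz\|^2/(2\lambda)$ is convex, with gradient $(\Id-P)/\lambda$. If $x\in\dom h$, then $h(\Prox_{\lambda h}x)\le h(x)$, and $\Prox_{\lambda h}x\to x$ as $\lambda\downarrow0$.
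\end{fact}

\begin{definition}
We call $f$ \emph{almost strictly convex} if $f\in\CVF$ and its restriction to each segment contained in $\dom\partial f$ is strictly convex. Thus the term always includes convexity.
\end{definition}

\begin{fact}[{\cite[Theorems 5.3, 7.3, 8.2]{BLW}, \cite[Proposition 2.8]{Phelps}}]\label{f:BLW}
For $f\in\CVF$, almost strict convexity of $f$, strict monotonicity of $\partial f$ and injectivity of $\partial f$ are equivalent. If they hold and $\inte\dom f^*\ne\varnothing$, then $\ran\partial f=\inte\dom f^*$, and $(\partial f)^{-1}=\nabla f^*$ is norm-to-weak continuous on this set. It is norm-to-norm continuous exactly when $f^*$ is Fr\'echet differentiable there.
\end{fact}

\subsection{Notation}
The open ball with center $x$ and radius $r$ is $\BB_r(x)$. Topological terms refer to the norm unless otherwise specified, and ``weakly lsc'' means weakly sequentially lsc. Minimizers, local or global, are required to have finite value. A \emph{path} is a continuous map $[0,1]\to\HH$. We abbreviate $\{x\mid f(x)<c\}$ to $\{f<c\}$, and $\max\{a,0\}$ to $a_+$.

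\section{Weakly lsc functions with injective subdifferentials}\label{s:global}
Since members of $\CVF$ are weakly lsc, the following theorem includes the equivalence \ref{a}$\Leftrightarrow$\ref{b} of \cite{BLW}. It applies equally to the proximal, Fr\'echet, limiting and Clarke subdifferentials.

\begin{theorem}\label{t:global}
Let $f:\HH\to\RX$ be proper and weakly lsc, and let $A:\HH\to2^\HH$ satisfy $\partial_Pf\subseteq A\subseteq\partial f$. These statements are equivalent:
\begin{enumerate}
\item\label{g1} $f$ is almost strictly convex.
\item\label{g2} $A$ is strictly monotone.
\item\label{g3} $\scal{x_0-x_1}{v_0-v_1}>-\|x_0-x_1\|\,\|v_0-v_1\|$ whenever $v_i\in Ax_i$ and $x_0\ne x_1$.
\end{enumerate}
If, in addition,
\begin{equation}\label{e:qual}
\inte\dom f^*\ne\varnothing,\qquad\text{or}\qquad\dim\HH<\infty\text{ and some tilt of $f$ has a minimizer,}
\end{equation}
then they are also equivalent to
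\begin{enumerate}[resume]
\item\label{g4} $A$ is injective.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. Put $M(v):=\argmin f_v$ and $D:=\inte\dom f^*$.

\begin{lemma}\label{l:dom}
Let $f$ be proper and weakly lsc, let \eqref{e:qual} hold, and let $\partial_Pf$ be injective. Then $\dom M=D\neq\varnothing$, and $M=\partial f^*$ on $D$.
\end{lemma}
\begin{proof}
We have $f^*\in\CVF$ and $M\subseteq\partial f^*$. Also $M\subseteq(\partial_Pf)^{-1}$, so $M$ is at most single-valued. As $f^*$ is continuous on $D$, a point $v$ lies in $D$ if and only if
\begin{equation}\label{e:growth}
(\exists\rho>0)(\exists\beta\in\RR)\quad f_v\ge\rho\|\cdot\|-\beta.
\end{equation}
We use a standard stability argument. Let $M(v)=\{x\}$, let $C\ni x$ be a closed convex set on which \eqref{e:growth} holds, and let $v_n\to v$. For large $n$, the function $f_{v_n}$ has a minimizer $x_n$ over $C$, and $(x_n)$ is bounded. Every weak sequential cluster point $y$ of $(x_n)$ satisfies $f_v(y)\le f_v(x)$. Hence $x_n\rightharpoonup x$.

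Let $v\in D$. Then $M(v)\ne\varnothing$ by \eqref{e:growth}, and the choice $C=\HH$ shows that $M$ is norm-to-weak continuous on $D$. If $y\in\partial f^*(v)$ and $u\in\HH$, then $\scal{M(v+tu)-y}{u}\ge0$ for small $t>0$. Letting $t\downarrow0$ gives $y=M(v)$.

Conversely, let $M(v)=\{x\}$. There is a closed convex \emph{weak} neighborhood $C$ of $x$ on which \eqref{e:growth} holds. In finite dimensions a closed ball will do. Otherwise pick $u\in D$, put $C:=\{y\mid\scal{u-v}{y-x}\ge-1\}$, and use $f_v=f_u+\scal{u-v}{\cdot}$.

Suppose that $v\notin D$, and put $F:=f_v-f_v(x)\ge0$. There are $z_n$ with $F(z_n)<\|z_n\|/n-1$; in particular $R_n:=\|z_n\|>n$. Let $y_n$ minimize $F+\frac{4}{nR_n}\|\cdot-z_n\|^2$. Comparison with $z_n$ gives $\|y_n-z_n\|\le R_n/2$. Thus $\|y_n\|\ge n/2$ and
\[
v_n:=v+\tfrac{8}{nR_n}(z_n-y_n)\in\partial_Pf(y_n),\qquad\|v_n-v\|\le4/n.
\]
The minimizers $x_n$ of $f_{v_n}$ over $C$ converge weakly to $x$. For large $n$ they lie in $\inte C$, so $v_n\in\partial_Pf(x_n)$, and $x_n=y_n$ by injectivity. This is absurd because $(x_n)$ is bounded. Hence $\dom M=D$, and this set is nonempty by \eqref{e:qual}.
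\end{proof}

\begin{lemma}\label{l:convex}
Under the assumptions of Lemma~\ref{l:dom}, $f$ is convex.
\end{lemma}
\begin{proof}
Let $h:=f^{**}\le f$ and $T:=\{(x,v)\mid x\in M(v)\}$. The set $T$ is closed because $f$ is lsc. By Lemma~\ref{l:dom}, $T=\gra\partial h\cap(\HH\times D)$, which is nonempty and open in $\gra\partial h$. That graph is connected by Fact~\ref{f:prox}, so it equals $T$. For $(x,v)\in T$ we have $f(x)=\scal xv-f^*(v)=h(x)$. Therefore, for $x\in\dom h$,
\[
f(x)\le\liminf_{\lambda\downarrow0}f(\Prox_{\lambda h}x)=\liminf_{\lambda\downarrow0}h(\Prox_{\lambda h}x)\le h(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:global}]
``\ref{g1}$\Rightarrow$\ref{g2}'' is part of Fact~\ref{f:BLW}, and ``\ref{g2}$\Rightarrow$\ref{g3}$\Rightarrow$\ref{g4}'' is immediate.

``\ref{g4}$\Rightarrow$\ref{g1}'' under \eqref{e:qual}: Use Lemma~\ref{l:convex} and Fact~\ref{f:BLW}.

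``\ref{g3}$\Rightarrow$\ref{g1}'': Given $R>0$, let $\theta$ be a nondecreasing $C^2$ function on $[0,R+1[$ that vanishes on $[0,R]$ and tends to $+\infty$ at $R+1$, and extend it by $+\infty$. For $x\in\dom f$ and $v\in\HH$, the function $f_v+\theta(\|\cdot-x\|)$ is proper and weakly lsc with bounded domain. So it has a minimizer $z$, and
\[
(\exists\mu\ge0)\quad v-\mu(z-x)\in\partial_Pf(z).
\]
In particular $\gra\partial_Pf\ne\varnothing$. Now take $(x,v)\in\gra\partial_Pf$. Then \ref{g3} forces $z=x$, so $x$ minimizes $f_v$ on $\BB_R(x)$. As $R$ is arbitrary, $f$ has a continuous affine minorant.

For $\eps>0$, the weakly lsc function $f+\frac\eps2\|\cdot\|^2$ therefore has a finite-valued conjugate. Its proximal subdifferential $\partial_Pf+\eps\Id$ is injective by \ref{g3}, so it is convex by Lemma~\ref{l:convex}. Letting $\eps\downarrow0$ shows that $f$ is convex. Since $\partial f=A$ is injective, Fact~\ref{f:BLW} gives \ref{g1}.
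\end{proof}

\begin{corollary}\label{c:global}
A proper lsc function $f$ on $\RR^n$ is almost strictly convex if and only if $\partial_Pf$ is injective and some tilt of $f$ has a minimizer.
\end{corollary}

The corollary has no verbatim analogue in infinite dimensions, and neither does Ball's theorem. Our example uses a classical construction of disjoint operator ranges; see \cite{FW}.

\begin{example}\label{ex:quartic}
On the real space $L^2$ of the circle, let $K$ multiply the $n$th Fourier coefficient by $e^{-|n|}$. Let $\Sigma$ be multiplication by $1$ on one half circle and by $-1$ on the other, and put $K':=\Sigma K\Sigma$. Both $K$ and $K'$ are compact, positive and injective. Since $\ran K$ consists of real-analytic functions, $\ran K\cap\ran K'=\{0\}$. On $\HH:=L^2\oplus L^2$ define
\[
T_1:=K\oplus\tfrac1{16}K,\qquad T_2:=\tfrac1{16}K'\oplus K',\qquad Q_i(x):=\scal{T_ix}{x},\qquad f:=Q_1Q_2.
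\]
Then $f$ is a weakly sequentially continuous polynomial with a minimizer at $0$, and $\nabla f(x)=2Q_2(x)T_1x+2Q_1(x)T_2x$. If $\nabla f(x)=\nabla f(y)$, then $\ran T_1\cap\ran T_2=\{0\}$ gives $Q_2(x)x=Q_2(y)y$. Applying $Q_2$ yields $Q_2(x)^3=Q_2(y)^3$, and so $x=y$. Thus $\nabla f$ is injective. But $f$ is not convex: for $u\ne0$ we have $f(u,0)=f(0,u)>0$ and $f(u/2,u/2)=(17/16)^2f(u,0)$.
\end{example}

The other assumptions also play a role.

\begin{example}\
\begin{enumerate}
\item On $L^2[-1,1]$, the continuous nonconvex function $x\mapsto\int_{-1}^1t\,x(t)^2\,dt$ satisfies Theorem~\ref{t:global}\ref{g3}, because multiplication by $t$ has no eigenvalue. So weak lower semicontinuity cannot be weakened to lower semicontinuity in ``\ref{g3}$\Rightarrow$\ref{g1}''.
\item The nonconvex function $\exp(x_1-x_2^2)$ on $\RR^2$ has an injective gradient. So a lower bound cannot replace the minimizer in Corollary~\ref{c:global}.
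\item For the nonconvex function $f(x)=|x|+\arctan|x|$ we have $\dom f^*=[-1,1]$, and every tilt has at most one minimizer. So uniqueness of minimizers cannot replace Theorem~\ref{t:global}\ref{g4}.
\end{enumerate}
\end{example}

\section{Locally paraconvex functions}\label{s:para}
We now introduce the class for which local injectivity will be studied. The inequality below goes back to Rolewicz's paraconvexity and to the $\eps$-convexity of \cite{JLT}.

\begin{definition}
An open ball $B$ is \emph{admissible} for $f$, with constant $L>0$, if
\begin{equation}\label{e:para}
f((1-t)y+tz)\le(1-t)f(y)+tf(z)+Lt(1-t)\|y-z\|
\end{equation}
for all $y,z\in B\cap\dom f$ and $t\in[0,1]$. We call $f$ \emph{locally paraconvex}, and write $f\in\PP(\HH)$, if $f$ is proper and lsc, and $\dom f$ is convex and covered by admissible balls.
\end{definition}

An $\ell$-Lipschitz function satisfies \eqref{e:para} with $L=2\ell$. Hence $\psi+\phi\in\PP(\HH)$ whenever $\psi\in\CVF$ and $\phi$ is locally Lipschitz. The class is also stable under tilting.

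\begin{lemma}\label{l:basic}
Let $f\in\PP(\HH)$, and let $B$ be admissible with constant $L$.
\begin{enumerate}
\item\label{b1} If $x,y\in B$, then $f\le\max\{f(y),f(x)+L\|x-y\|\}$ on $[x,y]$.
\item\label{b2} If $x,z\in B$ and $v\in\partial f(x)$, then $f(z)\ge f(x)+\scal v{z-x}-L\|z-x\|$.
\item\label{b3} If $v_n\in\partial f(x_n)$ and $(x_n,v_n)\to(x,v)\in B\times\HH$, then $f(x_n)\to f(x)<+\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{b1}: This is read off from \eqref{e:para}.

\ref{b2}: We may assume $z\in\dom f$. If $y\in B$, $\xi\ge f(y)$ and $t\in[0,1]$, then
\[
f(y+t(z-y))\le\xi+t\big(f(z)-\xi+L\|z-y\|\big).
\]
By \eqref{e:clarke}, $f^\uparrow(x;z-x)\le f(z)-f(x)+L\|z-x\|$.

\ref{b3}: Applying \ref{b2} at $x_n$ with a fixed $z\in B\cap\dom f$ bounds $f(x_n)$ from above, so $f(x)<+\infty$. The choice $z=x$ then gives $\limsup f(x_n)\le f(x)$.
\end{proof}

The next lemma lowers the highest part of a path. Because $f$ may be discontinuous on its domain, we move finitely many points and join them by segments.

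\begin{lemma}\label{l:deform}
Let $f\in\PP(\HH)$, and let $\gamma$ be a path with image $K$ such that $c:=\sup_Kf$ is finite and $f<c$ at both endpoints. For $x\in K$, let $d_x$ satisfy $f^\uparrow(x;d_x)<-2$ if $f(x)=c$, and let $d_x:=0$ if $f(x)<c$. Fix $\eps>0$. For every sufficiently small $t>0$ there is a path $\gamma_t$ with the same endpoints such that, for all $s\in[0,1]$,
\[
f(\gamma_t(s))\le c-t,\qquad\|\gamma_t(s)-\gamma(s)\|\le t\Big(\eps+\sup_{x\in K\cap\BB_\eps(\gamma(s))}\|d_x\|\Big).
\]
\end{lemma}
\begin{proof}
By compactness there are $\rho,L>0$ such that $\BB_\rho(x)$ is admissible with constant $L$ for every $x\in K$. Put $\kappa:=\min\{1/L,\eps/2\}$. We claim that each $x\in K$ has an $r_x\in\left]0,\eps\right[$ with this property: if $\|y-x\|<2r_x$, $f(y)\le\xi$, $|\xi-c|<r_x$ and $0<t<r_x$, then
\begin{equation}\label{e:step}
(\exists y')\quad\|y'-y-td_x\|\le\kappa t,\qquad f(y')\le\xi-2t.
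\end{equation}
If $f(x)=c$, this follows from \eqref{e:clarke}, and we also require $\BB_{r_x}(x)$ to miss the endpoints of $\gamma$. If $a:=(c-f(x))/2>0$, choose $r_x$ with $2r_x\le\min\{a,\rho\}$, $(1+2L)r_x\le a$ and $4r_x\le\kappa a$. Then $y':=y+(2t/a)(x-y)$ satisfies $\|y'-y\|\le\kappa t$, and by \eqref{e:para},
\[
f(y')\le\xi-\tfrac{2t}a\big(\xi-f(x)-L\|x-y\|\big)\le\xi-2t.
\]

Cover $K$ by finitely many balls $\BB_{r_{x_i}}(x_i)$, take a subordinate continuous partition of unity $(\alpha_i)$ on $K$, and put $d(y):=\sum_i\alpha_i(y)d_{x_i}$. Given $y\in K$, start from $(y,c)$ and apply \eqref{e:step} successively, with center $x_i$ and step $\alpha_i(y)t$, for those $i$ with $\alpha_i(y)>0$. All intermediate points are within $t(\kappa+\max_i\|d_{x_i}\|)$ of $y$, and all levels lie in $[c-2t,c]$. So this is legitimate for small $t$, uniformly in $y$. We obtain $y^t$ with
\[
\|y^t-y-td(y)\|\le\kappa t,\qquad f(y^t)\le c-2t.
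\]
At the endpoints $d(y)=0$ and $f(y)<c$, so for small $t$ we can take $y^t=y$ there.

Put $\beta(s):=\gamma(s)+td(\gamma(s))$, and choose $0=s_0<\dots<s_m=1$ such that each $\beta([s_j,s_{j+1}])$ has diameter at most $\kappa t$. Let $\gamma_t$ be affine on each $[s_j,s_{j+1}]$, with $\gamma_t(s_j)=\gamma(s_j)^t$. For $s\in[s_j,s_{j+1}]$, both adjacent vertices are within $2\kappa t\le\eps t$ of $\beta(s)$. This gives the distance estimate. For small $t$ the two vertices lie in $\BB_\rho(\gamma(s))$, and they are at most $3\kappa t$ apart. Hence \eqref{e:para} gives $f(\gamma_t(s))\le c-2t+\frac34L\kappa t\le c-t$.
\end{proof}

\section{Locally invertible subdifferentials on $\HH$}\label{s:local}
In this section $\tau$ is either the norm topology or the weak topology of $\HH$.

\begin{definition}
We say that $\partial f$ is \emph{locally injective} at $(\bar x,\bar v)\in\gra\partial f$ if there are open sets $U\ni\bar x$ and $V\ni\bar v$ such that $(\partial f)^{-1}(w)\cap U$ has at most one element for every $w\in V$. It is \emph{$\tau$-invertible} at $(\bar x,\bar v)$ if $U$ and $V$ can be so chosen that, moreover, $U$ is $\tau$-open and $w\mapsto(\partial f)^{-1}(w)\cap U$ is norm-to-$\tau$ continuous on $V\cap\partial f(U)$. We then call $U\times V$ a \emph{chart}.
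\end{definition}

Note that $\partial f(U)$ is not required to be a neighborhood of $\bar v$. Here is our principal result.

\begin{theorem}\label{t:local}
For $f\in\PP(\HH)$ these statements are equivalent:
\begin{enumerate}
\item\label{l1} $f$ is almost strictly convex, $\inte\dom f^*\ne\varnothing$, and, if $\tau$ is the norm topology, $f^*$ is Fr\'echet differentiable on $\inte\dom f^*$.
\item\label{l2} $\partial f$ is $\tau$-invertible at every point of its graph, and some tilt of $f$ has a $\tau$-local minimizer.
\end{enumerate}
Moreover, let $O\subseteq\HH$ be open and convex. If $\partial f$ is $\tau$-invertible at every point of its graph in $O\times\HH$, and some tilt of $f$ has a $\tau$-local minimizer in $O$, then $f$ is convex on $O$.
\end{theorem}

As in the smooth case \cite{Ball,GT}, the plan is to propagate local minimality by a connectedness argument. We need a form of local minimality that survives tilting.

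\begin{definition}
Let $F$ be proper and lsc. A \emph{well} of $F$ at $x$, with \emph{rim} $c\in\RR$, is a bounded set $W\ni x$, relatively open and closed in $\{F<c\}$, such that $F\ge F(x)$ on $W$ and every minimizing sequence of $F$ on $W$ is $\tau$-convergent to $x$. We put
\[
S:=\{(x,v)\mid f_v\text{ has a well at }x\}.
\]
\end{definition}

Any set $W$ that is relatively open and closed in $\{F<c\}$ has two elementary properties.
\begin{enumerate}[label=\textup{(W\arabic*)},leftmargin=4em]
\item\label{W1} $F\ge c$ on $\overline W\setminus W$.
\item\label{W2} If $\phi$ is continuous and $y\in W$ minimizes $F+\phi$ on $W$, then $y$ is a local minimizer of $F+\phi$ on $\HH$.
\end{enumerate}
For \ref{W2}, note that $F\ge c>F(y)$ at the points near $y$ outside $W$. In particular, $S\subseteq\gra\partial_Pf$. In the next four lemmas, $f\in\PP(\HH)$.

\begin{lemma}\label{l:approx}
Let $W$ be relatively open and closed in $\{f<c\}$, and let $\phi$ be $C^1$. Suppose that $f$ and $\phi$ are bounded below on $W$ and that $\inf_W(f+\phi)<c+\inf_W\phi$. For every minimizing sequence $(y_n)$ of $f+\phi$ on $W$, there are another one $(y_n')$ and $w_n\in\partial f(y_n')$ with $y_n-y_n'\to0$ and $w_n+\nabla\phi(y_n')\to0$.
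\end{lemma}
\begin{proof}
By \ref{W1}, $f+\phi\ge c+\inf_W\phi$ on $\overline W\setminus W$. Choose $0<\sigma_n\to0$ with $(f+\phi)(y_n)\le\inf_W(f+\phi)+\sigma_n^2$. Fact~\ref{f:ekeland} on $\overline W$ gives points $y_n'$ with $\|y_n-y_n'\|\le\sigma_n$ that form a minimizing sequence and minimize $f+\phi+\sigma_n\|\cdot-y_n'\|$ on $\overline W$. They lie in $W$ for large $n$. Now use \ref{W2} and Fact~\ref{f:clarke}.
\end{proof}

Near a point of $S$, the graph of $\partial f$ is that of a convex subdifferential, and it lies in $S$.

\begin{lemma}\label{l:open}
Let $W$ be a well of $f_{\bar v}$ at $\bar x$, and let $U\times V$ be a chart containing $(\bar x,\bar v)$. There are $h\in\CVF$, an open neighborhood $V_0\subseteq V$ of $\bar v$, and $m:V_0\to W\cap U$ such that, for every $w\in V_0$,
\[
(\partial f)^{-1}(w)\cap U=(\partial h)^{-1}(w)=\{m(w)\},\qquad f(m(w))=h(m(w)),\qquad(m(w),w)\in S.
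\]
\end{lemma}
\begin{proof}
We may assume $\bar x=\bar v=0$ and $f(0)=0$. Since minimizing sequences $\tau$-converge to $0$, we can lower the rim $c>0$ and shrink $W$ accordingly so that $W\subseteq U$. Choose $R,\delta>0$ with
\[
\overline W\subseteq\BB_R(0),\qquad\BB_\delta(0)\subseteq V,\qquad2\delta R<c.
\]
The function $g(w):=-\inf_Wf_w$ is convex and $R$-Lipschitz, and $g\ge g(0)=0$. Put $h:=g^*$, so that $h\ge h(0)=0$. Put also $\lambda:=4R/\delta$ and $P:=\Prox_{\lambda h}$.

\emph{Step 1: If $y\in U$, $w\in\partial f(y)$ and $\|w\|<\delta$, then every minimizing sequence $(y_n)$ of $f_w$ on $W$ is $\tau$-convergent to $y$, and $w\in\partial h(y)$.}
Since $\inf_Wf_w\le0<c-\delta R$, Lemma~\ref{l:approx} applies with $\phi=-\scal w\cdot$. It gives $y_n'\in W$ and $w_n\in\partial f(y_n')$ with $w_n\to w$. By continuity in the chart, $y_n'$, and hence $y_n$, is $\tau$-convergent to $y$. For each $u\in\HH$,
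\[
g(u)\ge\scal{u-w}{y_n}-f_w(y_n)\to\scal{u-w}y+g(w).
\]
Thus $y\in\partial g(w)$, that is, $w\in\partial h(y)$.

\emph{Step 2: If $\|z\|<2R$, then $Pz\in W$ and $f(Pz)=h(Pz)$.}
Put $\phi_z:=\|\cdot-z\|^2/(2\lambda)$ and $E(z):=\inf_W(f+\phi_z)$. Then $E(z)\le\phi_z(0)<c$. Lemma~\ref{l:approx} gives a minimizing sequence $(y_n)$ and $w_n\in\partial f(y_n)$ with $y_n+\lambda w_n\to z$. As $\limsup\|w_n\|\le3R/\lambda<\delta$, Step~1 shows that eventually $y_n=P(y_n+\lambda w_n)$, so $y_n\to Pz$. By lower semicontinuity and \ref{W1}, $Pz$ belongs to $W$ and attains $E(z)$. Consequently, for $z,z'\in\BB_{2R}(0)$,
\[
\phi_{z'}(Pz')-\phi_z(Pz')\le E(z')-E(z)\le\phi_{z'}(Pz)-\phi_z(Pz).
\]
Since $P$ is continuous, $E$ is differentiable with $\nabla E=(\Id-P)/\lambda=\nabla e_\lambda h$. Also $E(0)=0=e_\lambda h(0)$. Hence $E=e_\lambda h$ on $\BB_{2R}(0)$, which gives $f(Pz)=h(Pz)$.

\emph{Step 3: Conclusion.}
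Put $V_0:=\BB_{\delta/4}(0)$. Let $w\in V_0$, and take any $y$ in the nonempty set $\partial g(w)=(\partial h)^{-1}(w)$. Then $\|y+\lambda w\|<2R$ and $y=P(y+\lambda w)$. By Step~2, $y\in W$ and $f(y)=h(y)=\scal wy-g(w)$. So $y$ minimizes $f_w$ on $W$, and $w\in\partial f(y)$ by \ref{W2}. By injectivity in the chart, $y$ is unique; call it $m(w)$.

Finally, $\BB_R(0)\cap\{f_w<c/2\}\subseteq\{f<c\}$ and $\overline W\subseteq\BB_R(0)$. Therefore $W\cap\{f_w<c/2\}$ is relatively open and closed in $\{f_w<c/2\}$. It contains $y$, since $f_w(y)\le0$, and by Step~1 it is a well of $f_w$ at $y$.
\end{proof}

The key point is that wells do not disappear in the limit. We prove this by a localized mountain pass argument. The use of Ekeland's principle on a space of paths follows \cite{AE,Szulkin}.

\begin{lemma}\label{l:closed}
Let $\partial f$ be $\tau$-invertible at $(\bar x,\bar v)\in\gra\partial f$. Then $(\bar x,\bar v)\in S$ in each of these cases:
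\begin{enumerate}
\item\label{c1} $\bar x$ is a $\tau$-local minimizer of $f_{\bar v}$.
\item\label{c2} $(\bar x,\bar v)$ is the limit of a sequence $(x_k,v_k)$ in $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume again that $\bar x=\bar v=0$ and $f(0)=0$. Take a chart $U\times V$; in case \ref{c1}, shrink $U$ so that $f\ge0$ on $U$. Let $p$ be a $\tau$-continuous seminorm with $\{p\le4\}\subseteq U$. The local inverse is continuous at $0$, and $\tau$-convergent sequences are bounded. So there are $\delta,R>0$ such that $\BB_{2\delta}(0)\subseteq V$ and every $y\in U$ having a subgradient in $\BB_{2\delta}(0)$ satisfies $p(y)<1$ and $\|y\|<R$. Define the equivalent norm $N:=r\max\{p,\|\cdot\|/R\}$, with $r>0$ so small that $N\le\|\cdot\|$. Then $\{N\le4r\}\subseteq U$, and
\begin{equation}\label{e:annulus}
r\le N(y)\le4r,\quad w\in\partial f(y)\quad\Rightarrow\quad\|w\|\ge2\delta.
\end{equation}
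Put $\eta:=\delta r/8$. Let $Z$ be the union of the images of all paths $\gamma$ in $\{N\le3r\}$ with $\gamma(0)=0$ and $\sup f\circ\gamma<\eta$. By Lemma~\ref{l:basic}\ref{b1}, each point of $Y:=\{f<\eta\}\cap\{N\le3r\}$ is joined to all nearby points of $Y$ by segments in $Y$ on which $\sup f<\eta$. Hence $Z$ is relatively open and closed in $Y$. We show that $Z$ is a well.

\emph{Step 1: $f\ge0$ on $Z$.}
Only case \ref{c2} needs proof. Suppose that $b\in Z$ and $f(b)<0$. By Lemma~\ref{l:basic}, $f(x_k)\to0$ and $\sup_{[x_k,0]}f\to0$. Moreover $\scal{v_k}{\cdot}\to0$ uniformly on $\{N\le3r\}$. Fix a large $k$ and write $a:=x_k$ and $F:=f_{v_k}$. Then $a\in U$, $\|v_k\|<\delta$ and $F(b)<F(a)$. Passing through $0$, we also obtain a path $\gamma_0$ from $a$ to $b$ in $\{N\le3r\}$ with $\sup F\circ\gamma_0<F(a)+\eta$.

Let $W$ be a well of $F$ at $a$, with rim $c>F(a)$. Lemma~\ref{l:open}, applied at $(a,v_k)$ with the same chart $U\times V$, gives $\sigma\in\left]0,\delta\right]$ such that
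\begin{equation}\label{e:sigma}
y\in U,\quad F(y)\ge c,\quad w\in\partial F(y)\quad\Rightarrow\quad\|w\|\ge\sigma.
\end{equation}
On the space of paths from $a$ to $b$, which is complete in the uniform metric, consider the lsc functions
\[
\Phi(\gamma):=\sup F\circ\gamma,\qquad\Psi(\gamma):=\Phi(\gamma)+\frac\delta8\max_{s}\big(N(\gamma(s))-3r\big)_+.
\]
A path in $\{F<c\}$ that starts at $a$ stays in $W$, and $b\notin W$. Thus $\Phi\ge c$. By Fact~\ref{f:ekeland}, some $\gamma$ satisfies $\Psi(\gamma)\le\Psi(\gamma_0)<c+\eta$ and minimizes $\Psi+\frac\sigma{16}\|\cdot-\gamma\|_\infty$. The first property shows that $\gamma$ lies in $\{N<4r\}$.

Let $x$ be a point of $\gamma$ with $F(x)=\Phi(\gamma)$. By \eqref{e:sigma} and \eqref{e:descent}, there is $d_x$ with $F^\uparrow(x;d_x)<-2$ and $\|d_x\|\le3/\sigma$. If $N(x)\ge r$, we can even take $\|d_x\|\le3/\delta$, by \eqref{e:annulus} and $\|v_k\|<\delta$. Apply Lemma~\ref{l:deform} to $F$ with $\eps:=\min\{r,1/\delta\}$. For small $t>0$ we obtain
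\[
\Phi(\gamma_t)\le\Phi(\gamma)-t,\qquad\|\gamma_t-\gamma\|_\infty\le\frac{4t}\sigma\le r,\qquad\|\gamma_t(s)-\gamma(s)\|\le\frac{4t}\delta\ \text{ if }N(\gamma(s))\ge2r.
\]
If $N(\gamma(s))<2r$, then $N(\gamma_t(s))<3r$. So the second term of $\Psi$ increases by at most $t/2$, and
\[
\Psi(\gamma_t)+\tfrac\sigma{16}\|\gamma_t-\gamma\|_\infty\le\Psi(\gamma)-t+\tfrac t2+\tfrac t4<\Psi(\gamma).
\]
This contradicts the choice of $\gamma$.

\emph{Step 2: $Z\subseteq\{N<2r\}$.}
Otherwise the connected set $Z$ contains a point $y$ with $N(y)=2r$. We have $f\ge0$ on $Z$ and $f\ge\eta$ on $\overline Z\setminus Z$. Fact~\ref{f:ekeland} gives a point $y'$ that minimizes $f+\delta\|\cdot-y'\|$ on $\overline Z$ and satisfies $f(y')+\delta\|y-y'\|\le f(y)<\eta$. Thus $y'\in Z$ and $r<N(y')<3r$. Points near $y'$ outside $Z$ have $f\ge\eta$, so $y'$ is a local minimizer of $f+\delta\|\cdot-y'\|$ on $\HH$. Hence $\partial f(y')$ has an element of norm at most $\delta$, contrary to \eqref{e:annulus}.

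\emph{Step 3: Conclusion.}
By Step~2, $Z$ is a bounded subset of $U$ that is relatively open and closed in $\{f<\eta\}$. Lemma~\ref{l:approx} with $\phi=0$, together with continuity in the chart, shows that minimizing sequences of $f$ on $Z$ are $\tau$-convergent to $0$.
\end{proof}

It remains to glue the local convex models. We use path lifting, as in global inversion theorems \cite{Plastock}, for the Minty map $(x,v)\mapsto x+\lambda v$. Write $\dom S$ for the projection of $S$ onto the first factor.

\begin{lemma}\label{l:glue}
Let $(x_0,v_0)\in S$, and let $B:=\BB_r(x_0)$ be admissible with constant $L$. Suppose that $\partial f$ is $\tau$-invertible at every point of its graph in $B\times\HH$. Then $f$ is convex on $B$, and $B\cap\dom f\subseteq\overline{\dom S}$.
\end{lemma}
\begin{proof}
The set $S_B:=S\cap(B\times\HH)$ is closed in $B\times\HH$. Indeed, its limit points in $B\times\HH$ belong to $\gra\partial f$ by Lemma~\ref{l:basic}\ref{b3} and Fact~\ref{f:clarke}\ref{f:lim}, and then to $S$ by Lemma~\ref{l:closed}.

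Fix $\lambda>0$ and put $z_\lambda:=x_0+\lambda v_0$. By Lemma~\ref{l:open}, near each of its points $S_B$ coincides with the graph of some $\partial h$, $h\in\CVF$, and $f=h$ at the corresponding points of $B$. By Fact~\ref{f:prox}, the map $\pi:S_B\to\HH:(x,v)\mapsto x+\lambda v$ is a local homeomorphism. The first components of its local inverses are the nonexpansive maps $\Prox_{\lambda h}$.

Let $z\in\BB_r(z_\lambda)$. A lift of $t\mapsto z_\lambda+t(z-z_\lambda)$ that starts at $(x_0,v_0)$ and is defined on $[0,T[$, $T\le1$, has a $\|z-z_\lambda\|$-Lipschitz first component. So it has a limit in $B\times\HH$ as $t\uparrow T$. The limit is in $S_B$, and the lift can be continued. Hence the whole segment has a unique lift. Denote its endpoint by
\[
\big(J_\lambda z,\,(z-J_\lambda z)/\lambda\big)\in S_B.
\]
Finitely many local inverses of $\pi$ cover this lift, and they also lift all nearby segments issuing from $z_\lambda$. Thus $J_\lambda$ agrees near $z$ with one of the maps $\Prox_{\lambda h}$, and
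\[
E_\lambda(z):=f(J_\lambda z)+\frac1{2\lambda}\|z-J_\lambda z\|^2
\]
agrees near $z$ with $e_\lambda h$. Being locally convex, $E_\lambda$ is convex on $\BB_r(z_\lambda)$.

Now fix $z\in B$, so that $z\in\BB_r(z_\lambda)$ for small $\lambda$. Lemma~\ref{l:basic}\ref{b2} gives
\[
f(z)\ge f(J_\lambda z)+\frac1\lambda\|z-J_\lambda z\|^2-L\|z-J_\lambda z\|\ge E_\lambda(z)-\frac{\lambda L^2}2.
\]
The same lemma at $(x_0,v_0)$ shows that $f$ is bounded below on $B$. So, along any sequence $\lambda\downarrow0$ on which $E_\lambda(z)$ is bounded above, we have $J_\lambda z\to z$ and $\liminf E_\lambda(z)\ge f(z)$. Altogether $E_\lambda(z)\to f(z)$ in $\RX$, and $f$ is convex on $B$. If $z\in\dom f$, the points $J_\lambda z\in\dom S$ converge to $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:local}]
We start with the last assertion. The set $X:=O\cap\dom f\cap\overline{\dom S}$ is closed in $O\cap\dom f$, and it is nonempty by Lemma~\ref{l:closed}\ref{c1}. Given $x\in X$, choose an admissible ball $\BB_{2r}(x)\subseteq O$ and $x_0\in\dom S\cap\BB_r(x)$. Lemma~\ref{l:glue} applies to the neighborhood $\BB_r(x_0)$ of $x$. It shows that $f$ is convex near $x$ and that $X$ is open in $O\cap\dom f$. The latter set is convex, so it equals $X$. On each segment in it, $f$ is finite and locally convex, hence convex.

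``\ref{l2}$\Rightarrow$\ref{l1}'': Taking $O=\HH$ gives $f\in\CVF$. Each set $(\partial f)^{-1}(v)$ is then convex and consists of isolated points. So $\partial f$ is injective, and $f$ is almost strictly convex by Fact~\ref{f:BLW}. By Lemma~\ref{l:closed}\ref{c1}, $S=\gra\partial f$. Lemma~\ref{l:open} shows that $\ran\partial f$ is open and that $(\partial f)^{-1}$ locally coincides with the inverse in a chart. Thus $\inte\dom f^*\ne\varnothing$ and $(\partial f)^{-1}$ is norm-to-$\tau$ continuous. Fact~\ref{f:BLW} gives the rest.

``\ref{l1}$\Rightarrow$\ref{l2}'': By Fact~\ref{f:BLW}, $\HH\times\HH$ is a chart. For any $(x,v)\in\gra\partial f$, the point $x$ minimizes $f_v$.
\end{proof}

\section{Locally injective subdifferentials}\label{s:finite}
By Example~\ref{ex:quartic}, continuity of the local inverses cannot be dropped from Theorem~\ref{t:local}. In two settings it is automatic.

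\begin{theorem}\label{t:finite}
Assume either of the following:
\begin{enumerate}
\item\label{n1} $f\in\PP(\RR^n)$.
\item\label{n2} $f=\psi+\phi$, where $\psi\in\CVF$ is strongly convex, $\phi$ is $C^1$, and $\nabla\phi$ maps bounded sets to relatively compact sets.
\end{enumerate}
Then $f$ is almost strictly convex if and only if $\partial f$ is locally injective at every point of its graph and some tilt of $f$ has a local minimizer.
\end{theorem}

The Clarke subdifferential of an lsc function need not have a closed graph, so case \ref{n1} requires a lemma.

\begin{lemma}\label{l:graph}
If $f\in\PP(\RR^n)$ and $B$ is admissible, then $\gra\partial f\cap(B\times\RR^n)$ is closed in $B\times\RR^n$.
\end{lemma}
\begin{proof}
Let $v_k\in\partial f(x_k)$ and $(x_k,v_k)\to(x,v)\in B\times\RR^n$. By Lemma~\ref{l:basic}, $f(x_k)\to f(x)<+\infty$. Put $C:=B\cap\dom f$. By \eqref{e:para} and induction, $f$ is bounded above on each simplex with vertices in $C$. So there are $z\in C$, $\rho>0$ and $\beta\in\RR$ such that $\BB_\rho(z)\cap\aff C\subseteq C\cap\{f\le\beta\}$. Put $b:=\beta+L\diam B+1-f(x)$.

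Let $f^\uparrow(x;d)<a<+\infty$. By \eqref{e:clarke}, $d$ is parallel to $\aff C$. Fix $\theta>0$ and put $e:=d+\theta(z-x)$. For all $(y,\xi)$ near $(x,f(x))$ with $\xi\ge f(y)$, and all small $t>0$, \eqref{e:clarke} provides $y'\in C$ with
\[
\|y'-y-td\|\le\theta\rho t/2,\qquad f(y')\le\xi+at,\qquad\|y'-x\|<\rho/2.
\]
We may also assume that $y\in C$, $\theta t\le1$ and $\xi+at\ge f(x)-1$. The point $z':=z+(y'-x)+(y+td-y')/(\theta t)$ lies in $\BB_\rho(z)\cap\aff C$, and $y+te=(1-\theta t)y'+\theta tz'$. By \eqref{e:para},
\[
f(y+te)\le(1-\theta t)(\xi+at)+\theta t(\beta+L\diam B)\le\xi+t(a+\theta b).
\]
Hence $\scal{v_k}e\le f^\uparrow(x_k;e)\le a+\theta b$ for large $k$. Letting $k\to\infty$ and then $\theta\downarrow0$ gives $\scal vd\le a$. Thus $v\in\partial f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
``$\Rightarrow$'': Use Fact~\ref{f:BLW} and $\gra\partial f\ne\varnothing$.

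``$\Leftarrow$'': Let $U,V$ witness local injectivity at $(\bar x,\bar v)$. Take an open ball $U'\ni\bar x$ whose closure lies both in $U$ and in an admissible ball. Let $(x_k,v_k)$ and $(x,v)$ belong to $\gra\partial f\cap(U'\times V)$, with $v_k\to v$. Then $(x_k)$ is relatively compact, and its cluster points lie in $(\partial f)^{-1}(v)$. In case \ref{n1} this follows from Lemma~\ref{l:graph}. In case \ref{n2} it follows from $x_k=\nabla\psi^*(v_k-\nabla\phi(x_k))$, since $\nabla\psi^*$ is Lipschitz. The cluster points also lie in $U$, so $x_k\to x$. Thus $U'\times V$ is a chart for the norm topology, and Theorem~\ref{t:local} applies.
\end{proof}

For $C^1$ functions, the next corollary is Ball's theorem.

\begin{corollary}
Let $\phi$ be locally Lipschitz on a nonempty open convex set $O\subseteq\RR^n$. Then $\phi$ is strictly convex if and only if $\partial\phi$ is locally injective at every point of its graph and some tilt of $\phi$ has a local minimizer in $O$.
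\end{corollary}
\begin{proof}
Necessity is standard. For sufficiency, let $O'$ be any bounded open convex set that contains the local minimizer and has $\overline{O'}\subseteq O$. The function equal to $\phi$ on $\overline{O'}$ and to $+\infty$ elsewhere belongs to $\PP(\RR^n)$. By the preceding proof and the last assertion of Theorem~\ref{t:local}, it is convex on $O'$. Hence $\phi$ is convex on $O$. The sets $(\partial\phi)^{-1}(v)$ are convex and discrete, so $\partial\phi$ is injective. If $\phi$ were affine on a nontrivial segment, a subgradient at the midpoint would be a subgradient at both endpoints, which is impossible.
\end{proof}

Even on the line, the choice of subdifferential and the class $\PP$ both matter.

\begin{example}
Both functions below are nonconvex and attain their minimum.
\begin{enumerate}
\item The limiting subdifferential of $x^2-|x|\in\PP(\RR)$ has graph $\{(x,2x-1)\mid x\ge0\}\cup\{(x,2x+1)\mid x\le0\}$ and is locally injective. So it cannot replace the Clarke subdifferential in Theorem~\ref{t:finite}.
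\item For $f(x)=x^2-\sqrt{|x|}$ we have $\partial f(0)=\varnothing$ and $f''>0$ away from $0$, so $\partial f$ is locally injective. Thus continuity of $f$ cannot replace local paraconvexity.
\end{enumerate}
\end{example}

\section{Tilt stability and an open problem}\label{s:open}
The problem that ends \cite{BLW} concerns the almost strictly convex functions whose conjugate is Fr\'echet differentiable, or has a Lipschitz gradient. Descriptions of the first class by growth conditions and strong minima can be found in \cite{Stromberg,VZ}. Theorem~\ref{t:local} gives a purely local one, in which convexity is not assumed. The locally Lipschitz class can be treated in the same way. Recall that $\partial f$ is \emph{strongly metrically regular} at $(\bar x,\bar v)$ if, for some open sets $U\ni\bar x$ and $V\ni\bar v$, the map $w\mapsto(\partial f)^{-1}(w)\cap U$ is single-valued and Lipschitz on $V$.

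\begin{corollary}
For $f\in\PP(\HH)$ these statements are equivalent:
\begin{enumerate}
\item $f$ is almost strictly convex, $\inte\dom f^*\ne\varnothing$, and $\nabla f^*$ is locally Lipschitz on $\inte\dom f^*$.
\item $\partial f$ is strongly metrically regular at every point of its graph, and some tilt of $f$ has a local minimizer.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{t:local} and Fact~\ref{f:BLW}, either statement implies that $f$ is almost strictly convex and that $(\partial f)^{-1}=\nabla f^*$, with nonempty open domain $\inte\dom f^*$. Both statements then say that this map is locally Lipschitz.
\end{proof}

We do not know whether weak lower semicontinuity is needed for the implication \ref{g4}$\Rightarrow$\ref{g1} of Theorem~\ref{t:global}.

\begin{openprob}
Let $f:\HH\to\RX$ be proper and lsc, with $\inte\dom f^*\ne\varnothing$ and $\partial f$ injective. Must $f$ be convex?
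\end{openprob}

\end{document}
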